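# MINIMAX DETECTION OVER $l_p$-ELLIPSOIDS IN THE HETEROSCEDASTIC GAUSSIAN WHITE NOISE AND THE CUT POLYTOPE

Claude

*Autonomous unpublished manuscript*

*Ermakov proved that, for ellipsoids, weighted chi-squared tests remain asymptotically minimax when the white noise becomes heteroscedastic. We determine how far this extends to $l_p$-ellipsoids with power semiaxes, $2<p\le\infty$. The weight function $q$ is known and bounded away from zero and infinity, its matrix is a limit of band matrices, and the matrix of $q^4$ is asymptotically periodic with constant diagonal. This covers the trigonometric system with any positive continuous periodic weight. We find the sharp minimax asymptotics and show that a weighted chi-squared test attains it if and only if the normalized limit matrix of $q^4$ is the correlation matrix of a sequence of random signs. This fails for $q(t)=2+\cos2\pi t$. We also find the supremum of the resulting loss, both for the trigonometric system and over all the systems considered. For hyperrectangles, the latter supremum is infinite. Bibliography: 17 titles.*

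## 1. Introduction and main results

Let a signal $S\in L_2(0,1)$ be observed in the model

$$dY(t)=S(t)\,dt+\epsilon q(t)\,dw(t),\qquad t\in(0,1),\tag{1}$$

where $w$ is a Wiener process and the weight function $q$ is known. Fix a complete orthonormal system $\{\phi_j\}_1^\infty$, identify $S$ with the sequence $s_j=(S,\phi_j)$, and put $y_j=\int\phi_j\,dY$. We test the hypothesis $S=0$ against the set

$$V_\epsilon=\big\{S:\ \|S\|\ge\rho_\epsilon,\ \ \|\{j^\sigma s_j\}\|_{l_p}\le1\big\},\qquad \sigma=\nu+\frac12-\frac1p,\quad \nu>0.\tag{2}$$

The second constraint defines an ellipsoid if $p=2$ and a hyperrectangle if $p=\infty$.

For $q=1$, the tests based on suitable sums $\sum c_jy_j^2$ are asymptotically minimax. This was proved by Ermakov [5] for $p=2$. For $p>2$, it is part of the theory of Ingster and Suslina [7, 9]. For $p<2$, the minimax tests are of another kind.

If $q$ is not constant, the $y_j$ are correlated. Nevertheless, Ermakov [6] showed that, for ellipsoids, nothing is gained by using the products $y_jy_l$, $j\ne l$. For the trigonometric system, the only effect of the weight is that $\epsilon^4$ becomes $\epsilon^4\int q^4$. Later work treats independent coordinates with unequal variances [3, 8, 13], separation rates under dependent noise [12, 15], and rates over quadratically convex sets in white noise [14]. We know of no sharp result for the model (1) with $p>2$ and nonconstant $q$.

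It is natural to expect that the theorem of [6] holds for all $p>2$. We show that it does not, characterize the weights for which it does, and find how much can be lost for the others.

Throughout, $2<p\le\infty$, $0<\alpha<1$, and $\epsilon\to0$. The radius has the critical order:

$$c\le\rho_\epsilon\,\epsilon^{-4\nu/(4\nu+1)}\le C.\tag{3}$$

Here and below, $c$ and $C$ are positive constants not depending on $\epsilon$.

A family of tests $\Psi_\epsilon$ has *level* $\alpha$ if its type I error probabilities are at most $\alpha+o(1)$. Let $\beta_\epsilon(\Psi_\epsilon)$ be the supremum of the type II error probability over $V_\epsilon$. A family $K_\epsilon$ of level $\alpha$ is *asymptotically minimax* if $\beta_\epsilon(K_\epsilon)\le\beta_\epsilon(\Psi_\epsilon)+o(1)$ for every family $\Psi_\epsilon$ of level $\alpha$. We write $\Phi$ for the standard normal distribution function, $x_\alpha=\Phi^{-1}(1-\alpha)$, and $\chi$ for an indicator. A prime denotes transposition.

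Let $Q=\{(q\phi_j,\phi_l)\}$ be the matrix of multiplication by $q$. By completeness, $Q^m$ is the matrix of multiplication by $q^m$. We use three conditions.

**(A1)** $c\le q(t)\le C$ for all $t$.

**(A2)** $Q$ is a limit, in the operator norm, of band matrices.

**(A3)** There are an integer $N\ge1$, a number $g>0$, and a matrix $W=\{W_{jl}\}_{j,l\ge1}$ with unit diagonal such that, for all $j,l$,

$$(q^4\phi_{nN+j},\phi_{nN+l})\to gW_{jl}\quad\text{as }n\to\infty.$$

Condition (A2) follows from condition (A6) of [6] by the Cauchy–Schwarz inequality and the Schur test. For the trigonometric system, (A1)–(A3) hold for every positive continuous 1-periodic $q$, with $g=\int q^4$ (see Sec. 2).

By a *weighted chi-squared test* we mean any test that rejects when

$$T=\sum_{j=1}^\infty c_j\big(\epsilon^{-2}y_j^2-(Q^2)_{jj}\big),\qquad 0<\sum_{j=1}^\infty c_j^2<\infty,\tag{4}$$

exceeds a threshold. The real numbers $c_j$ may depend on $\epsilon$ and $q$ in an arbitrary way. The signal detection tests of Theorems 1 and 2 in [6] are of this form.

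The best coefficients turn out to be those of the white noise problem. For $t\ge0$, let $\kappa_0(t)\in(0,1]$ be defined by

$$\kappa_0+t^{p\sigma}\kappa_0^{p/2-1}=1\quad(p<\infty),\qquad\kappa_0=\min(1,t^{-2\sigma})\quad(p=\infty).$$

Put $\kappa(t)=\kappa_0(t/\mu)$ and $u=\lambda\kappa$, where $\lambda,\mu>0$ are determined by

$$\int_0^\infty u\,dt=1,\qquad\|t^{2\sigma}u\|_{L_{p/2}(0,\infty)}=1.\tag{5}$$

Let

$$k=\rho_\epsilon^{-1/\nu},\qquad J=\int_0^\infty u^2dt,\qquad A_\epsilon=Jg^{-1}\epsilon^{-4}\rho_\epsilon^{4+1/\nu}.$$

Denote by $K_\epsilon$ the test $\chi\big(T>x_\alpha(\mathrm{Var}_0T)^{1/2}\big)$ with $c_j=\kappa(j/k)$ in (4).

We now define a second test. The observation is equivalent to

$$Z=\epsilon^{-1}Q^{-1}y=\theta+\xi,\qquad\theta=\epsilon^{-1}Q^{-1}S,$$

where $\xi$ is a standard Gaussian sequence. For a symmetric Hilbert–Schmidt operator $\Gamma$ with eigenvalues $\tau_i$ and orthonormal eigenvectors $v_i$, put

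$$T_\Gamma(Z)=\sum_i\tau_i\big((v_i'Z)^2-1\big).$$

Call a random signal *admissible* if $E\|S\|^2\ge\rho_\epsilon^2$ and $E\sum j^{p\sigma}|s_j|^p\le1$. For $p=\infty$, the latter condition means that $\sup_jj^\sigma|s_j|\le1$ almost surely. The operators $E\theta\theta'$ of admissible signals form a convex set. Let $\Gamma_\epsilon^*$ be the element of least Hilbert–Schmidt norm in its closure, and set

$$A_\epsilon^*=\|\Gamma_\epsilon^*\|_{HS}^2,\qquad K_\epsilon^*=\chi\big(T_{\Gamma_\epsilon^*}(Z)>x_\alpha(2A^*_\epsilon)^{1/2}\big).$$

**Theorem 1.** *Let (A1)–(A3) and (3) hold. Then every family of tests of level $\alpha$ satisfies*

$$\beta_\epsilon(\Psi_\epsilon)\ge\Phi\big(x_\alpha-(A_\epsilon^*/2)^{1/2}\big)+o(1).$$

*The family $K^*_\epsilon$ has level $\alpha$ and attains this bound.*

**Theorem 2.** *Let (A1)–(A3) and (3) hold. Then every family of weighted chi-squared tests of level $\alpha$ satisfies*

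$$\beta_\epsilon(\Psi_\epsilon)\ge\Phi\big(x_\alpha-(A_\epsilon/2)^{1/2}\big)+o(1).$$

*The family $K_\epsilon$ has level $\alpha$ and attains this bound.*

The loss of the weighted chi-squared tests is therefore measured by

$$e_\epsilon=A^*_\epsilon/A_\epsilon,\qquad\underline e=\liminf_{\epsilon\to0}e_\epsilon,\qquad\overline e=\limsup_{\epsilon\to0}e_\epsilon.$$

If $\epsilon^{-2}$ is read as a sample size, these tests need $e_\epsilon^{1/2}$ times as many observations as the minimax test. Whether there is a loss is decided by the following condition.

**(S)** There is a random sequence $X_j\in\{-1,1\}$ such that $EX_jX_l=W_{jl}$ for all $j,l$.

Put $W^{(m)}=\{W_{jl}\}_{j,l\le m}$. By compactness, (S) holds if and only if every $W^{(m)}$ lies in the *cut polytope*, that is, in the convex hull of the matrices $vv'$, $v\in\{-1,1\}^m$ (see [4]). The study of such correlation matrices goes back to McMillan [16].

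**Theorem 3.** *Let (A1)–(A3) and (3) hold. If (S) holds, then $e_\epsilon\to1$ and the family $K_\epsilon$ is asymptotically minimax. If (S) fails, then $\underline e>1$ and no family of weighted chi-squared tests is asymptotically minimax.*

**Remark 1.** Condition (S) involves neither $p$ nor $\nu$. For $q=1$ we have $W=I$, so that (S) holds and we recover the known white noise result.

**Remark 2.** The origin of (S) is as follows. A prior can be least favorable for $K_\epsilon$ only if its local correlation matrix is $W$, like that of the Gaussian prior in [6]. For $p=2$, the constraints involve only second moments, so the Gaussian prior suffices. For $p>2$, the moduli $|s_j|$ must in addition be nearly nonrandom, and the signs alone have to produce the correlations.

## 2. The largest possible loss of weighted chi-squared tests

First consider the trigonometric system

$$\phi_1=1,\qquad\phi_{2j}(t)=\sqrt2\cos2\pi jt,\qquad\phi_{2j+1}(t)=\sqrt2\sin2\pi jt,$$

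and a positive continuous 1-periodic weight $q$. Condition (A2) follows by uniform approximation of $q$ by trigonometric polynomials.

By the Riemann–Lebesgue lemma, (A3) holds with $N=2$ and $g=\int q^4$. Moreover, $W_{jl}=EX_jX_l$ for any real random sequence such that the variables $\zeta_j=X_{2j}+\mathrm iX_{2j+1}$, $j\ge0$, satisfy

$$E\zeta_j\overline{\zeta_l}=\frac2g\int_0^1q^4(t)e^{2\pi\mathrm i(j-l)t}dt,\qquad E\zeta_j\zeta_l=0.\tag{6}$$

The auxiliary variable $X_0$ is discarded.

Our extremal examples are shifts of the Poisson kernel:

$$q^4(t)=\frac{1-r^2}{1-2r\cos2\pi(t-t_0)+r^2},\qquad0<r<1.\tag{7}$$

Let $G$ be the closed subgroup of the unit circle generated by $\mathrm i$ and $e^{2\pi\mathrm it_0}$, and let $\omega$ be uniformly distributed on $G$. Write $\|\cdot\|_p$ for the $L_p$-norm of a random variable, and put

$$c_p(t_0)=\min_{|z|=1}\big\|\sqrt2\,\mathrm{Re}(z\omega)\big\|_p,\qquad c_p=\|\sqrt2\cos2\pi t\|_{L_p(0,1)}.$$

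If $t_0$ is irrational, then $c_p(t_0)=c_p$. If $4t_0$ is an integer, then $c_p(t_0)=1$.

**Theorem 4.** *Consider the trigonometric system and a positive continuous 1-periodic weight, and let (3) hold.*

(a) *We always have $\overline e\le c_p^{1/\nu}$.*

(b) *For the weights (7), $\overline e\le c_p(t_0)^{1/\nu}$, and $\underline e\to c_p(t_0)^{1/\nu}$ as $r\to1$. In particular, the bound in* (a) *cannot be improved.*

(c) *Condition (S) holds if $\min q^4\ge\frac12\int q^4$. It fails for $q(t)=2+\cos2\pi t$.*

**Remark 3.** If $t_0$ is a fraction with least denominator $n$, then

$$c_\infty(t_0)=\sqrt2\cos\frac{\pi}{\mathrm{lcm}(4,n)}.$$

Take, for example, the hyperrectangle $|s_j|\le1/j$, for which $\nu=1/2$. As $r\to1$, the loss in sample size tends to $1$ for $t_0=0$, to $\sqrt2\cos(\pi/8)\approx1.31$ for $t_0=1/8$, and to $\sqrt2$ for every irrational $t_0$.

For a given $r$, all these weights have the same distribution. Thus, in contrast to [6], the sharp asymptotics cannot be expressed through integrals of the form $\int F(q(t))\,dt$. Note that the $l_p$-norm in (2) is taken over the real coefficients, so that $V_\epsilon$ is not shift invariant.

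For other systems the loss can be larger. Let $\gamma_p$ be the $L_p$-norm of a standard normal variable, with $\gamma_\infty=\infty$.

**Theorem 5.** *Let (3) hold. Under (A1)–(A3), we have $\overline e\le\gamma_p^{1/\nu}$. For every $e_0<\gamma_p^{1/\nu}$, there are a positive step function $q$ and a uniformly bounded complete orthonormal system such that $Q$ is a band matrix, $\|q^2\phi_j\|=1$ for all $j$, condition (A3) holds, and $\underline e>e_0$.*

These examples satisfy all the conditions imposed in [6] on the weight and on the system. Hence, under those conditions, the loss on hyperrectangles can be arbitrarily large.

**Remark 4.** In the construction of Theorem 5, $W$ is block diagonal, and its block can be any positive definite matrix with unit diagonal. Condition (S) then says that this block lies in the cut polytope. Since membership in this polytope is NP-complete [17], one should not expect a simple general description of (S), or a closed formula for $A^*_\epsilon$.

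Several of our tools are borrowed. The reduction of minimax testing to a convex extremal problem is the method of [5, 7, 9]; see also [2] for quadratic tests obtained by convex programming. The covariance structure of the prior in Lemma 5 is that of [6]. The constant $\gamma_p$ and the use of points on a high-dimensional sphere are familiar from work on Grothendieck-type inequalities [1, 11]. The conditionally independent signs in the proof of Theorem 4(c) are a known device (cf. [10]).

## 3. Proofs of Theorems 1 and 2

We write $|x|$ for the $l_2$-norm of a sequence, and $\|F\|$ and $\mathrm{Sp}\,F$ for the norm and the trace of an operator. The relation $F_1\simeq F_2$ means that $\|F_1-F_2\|_{HS}=o(k^{1/2})$. For a function $f$, put $f_j=f(j/k)$ and $\Lambda_f=\mathrm{diag}\{f_j\}$.

Let $b=\epsilon^{-2}k^{-2\nu-1/2}$. By (3), $c\le b\le C$. We rescale the signal by

$$S=k^{-\nu-1/2}x,\qquad\theta=b^{1/2}k^{-1/4}Q^{-1}x.$$

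For a random sequence $x$ with $R=Exx'$, put

$$M(x)=\frac1k\mathrm{Sp}\,R,\qquad B(x)=\Big(\frac1k\sum_j(j/k)^{p\sigma}E|x_j|^p\Big)^{1/p},\qquad H(x)=k^{-1/2}\|Q^{-1}RQ^{-1}\|_{HS}.$$

For $p=\infty$, we set $B(x)=\sup_j(j/k)^\sigma\|x_j\|_\infty$. Admissibility means that $M(x)\ge1$ and $B(x)\le1$. If $h$ is the infimum of $H(x)$ over admissible $x$, then

$$A^*_\epsilon=b^2h^2,\qquad A_\epsilon=b^2J/g,\qquad e_\epsilon=gh^2/J.\tag{8}$$

Let $p^*=p/(p-2)$, with $p^*=1$ for $p=\infty$. Then $2\sigma p^*=1+2\nu p^*$. The function $\kappa_0$ is continuous, nonincreasing, and at most $t^{-2\sigma p^*}$. For $p<\infty$, we also have $t^{p\sigma}\kappa_0^{p/2}=\kappa_0(1-\kappa_0)$. These facts ensure the convergence of the integrals and Riemann sums below. The left-hand sides in (5) are multiples of $\lambda\mu$ and $\lambda\mu^{2\nu+1}$, so (5) has a unique solution.

By the Hölder inequality, for any $a_j\ge0$,

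$$\frac1k\sum_ja_jEx_j^2\le B^2(x)\Big(\frac1k\sum_ja_j^{p^*}(j/k)^{-2\sigma p^*}\Big)^{1/p^*}.\tag{9}$$

For $a\ge1$ and any finite set $\mathcal I$ of indices, (9) and the Cauchy–Schwarz inequality give

$$\frac1k\sum_{j>ak}Ex_j^2\le Ca^{-2\nu}B^2(x),\qquad\frac1k\sum_{j\in\mathcal I}Ex_j^2\le C\Big(\frac{\#\mathcal I}k\Big)^{1/2}H(x).\tag{10}$$

We will also use dilations of $u$. For $\gamma\ge1$ and $\delta>0$, let $f(t)=(1+\delta)a\,u(at)$ with $a^\nu=(1+\delta)\gamma$. Then

$$\int f=1+\delta,\qquad\|t^{2\sigma}f\|_{L_{p/2}}=\frac1{(1+\delta)\gamma^2},\qquad\int f^2=(1+\delta)^{2+1/\nu}\gamma^{1/\nu}J.\tag{11}$$

**Lemma 1.** (a) *There is a bounded nondecreasing function $\Delta$, with $\Delta(\eta)\to0$ as $\eta\to0$, that has the following property. If $D=\mathrm{diag}\{d_j\}$ with complex $d_j$, $|d_j|\le1$, and $|d_{j+1}-d_j|\le\eta$, then for every Hilbert–Schmidt operator $R$,*

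$$\|Q^{-1}DRD^*Q^{-1}\|_{HS}\le(1+\Delta(\eta))\|Q^{-1}RQ^{-1}\|_{HS}.$$

(b) *If $f\ge0$ is continuous, nonincreasing, and integrable on $[0,\infty)$, then*

$$Q^2\Lambda_fQ^2\simeq g\Lambda_f^{1/2}W\Lambda_f^{1/2},\qquad\frac1k\|Q\Lambda_fQ\|^2_{HS}\to g\int f^2.\tag{12}$$

*Proof.* Let $Q_0$ be a band matrix of half-width $m$ with $\|Q-Q_0\|\le\delta$.

(a) We have $\|DQ-QD\|\le2\delta+(2m+1)m\eta\|Q_0\|$. Hence $\|Q^{-1}DQ\|^2\le1+\Delta(\eta)$ for a suitable $\Delta$. It remains to write

$$Q^{-1}DRD^*Q^{-1}=(Q^{-1}DQ)(Q^{-1}RQ^{-1})(Q^{-1}DQ)^*.$$

(b) By monotonicity, $\sum_j(f_j^{1/2}-f_{j+n}^{1/2})^2\le nf(0)$. Thus the commutator of $Q_0$ and $\Lambda_f^{1/2}$ has bounded Hilbert–Schmidt norm. The commutator of $Q-Q_0$ and $\Lambda_f^{1/2}$ has Hilbert–Schmidt norm at most $C\delta k^{1/2}$. Since $\delta$ is arbitrary, $Q\Lambda_f^{1/2}\simeq\Lambda_f^{1/2}Q$, and therefore

$$Q^2\Lambda_fQ^2\simeq\Lambda_f^{1/2}Q^4\Lambda_f^{1/2}.$$

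The matrix $Q^4$ is also a limit of band matrices, so $\sup_j\sum_{l:|l-j|>n}(Q^4)_{jl}^2\to0$ as $n\to\infty$. By the Fatou lemma, the same is true for $W$. Further, (A3) implies that $W_{j+N,l+N}=W_{jl}$, and that $(Q^4)_{j,j+n}-gW_{j,j+n}\to0$ as $j\to\infty$ for each integer $n$. Hence

$$\sum_l(Q^4-gW)_{jl}^2\to0\quad\text{as }j\to\infty.$$

As $f$ is bounded and $\sum f_j=O(k)$, the first relation in (12) follows. Multiplying it by $\Lambda_f$ and taking traces, we get the second one. □

Put $d=\|(1-\kappa)t^{-2\sigma}\|_{L_{p^*}}$. For $p<\infty$, the function $(1-\kappa)t^{-2\sigma}$ is proportional to $(t^{2\sigma}u)^{p/2-1}$. For $p=\infty$, it vanishes outside the set where $t^{2\sigma}u=1$. In both cases the Hölder inequality becomes an equality, and (5) gives

$$d=\int(1-\kappa)u\,dt=1-J/\lambda.\tag{13}$$

**Lemma 2.** *Uniformly over admissible $x$, we have $k^{-1}\mathrm{Sp}(\Lambda_uR)\ge J-o(1)$. Consequently, $\underline e\ge1$.*

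*Proof.* By (9) with $a_j=1-\kappa_j$,

$$k^{-1}\mathrm{Sp}(\Lambda_\kappa R)\ge1-d-o(1).$$

Multiplying by $\lambda$ and using (13), we obtain the first assertion. The second one follows from (8), (12), and the inequality

$$k^{-1}\mathrm{Sp}(FR)\le H(x)\,k^{-1/2}\|QFQ\|_{HS},\tag{14}$$

applied with $F=\Lambda_u$. □

The next lemma is the main step in the proof of Theorem 1. It replaces a nearly extremal prior by one with bounded independent blocks.

**Lemma 3.** *We have $h\le C$. For every $\delta\in(0,1)$, there are $m$ and $C_\delta$ such that, for all large $k$, some random sequence $x$ has the following properties:*

(i) *$|x_j|\le C_\delta$ for all $j$, and $x_j=0$ for $j>C_\delta k$;*

(ii) *the blocks $x_{(i)}=(x_{im+1},\dots,x_{im+m})$, $i\ge0$, are independent and symmetric;*

(iii) *$M(x)\ge1+\delta$, $B(x)\le1$, and $H(x)\le h+C\delta$, where $C$ does not depend on $\delta$.*

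*Proof.* Let $x^0_j$ be independent and equal to $\pm2a_0^{-1/2}$ with equal probabilities for $j\le a_0k$, and let $x^0_j=0$ otherwise. Then $B(x^0)\le2a_0^\nu$. For a small fixed $a_0$ and large $k$, we thus have $B(x^0)\le1$, $M(x^0)\ge3$, and $H(x^0)\le C$. In particular, $h\le C$.

Take an admissible sequence with $H\le h+\delta$ and replace it by $x^0$ with probability $\delta$. The resulting $x$ satisfies

$$M(x)\ge1+2\delta,\qquad B(x)\le1,\qquad H(x)\le h+C\delta.$$

We modify it in three steps, none of which increases $B$.

*Step 1: removal of large coordinates.* Fix $\eta>0$ with $\Delta(\eta)\le\delta$. Given $a>1$ and $\ell>a^\sigma$, call an index $j$ bad if $j\le k/a$, or $j>ak$, or $\|x_j\|_p>\ell$. Since $B(x)\le1$, the interval $(k/a,ak]$ contains at most $k(a^\sigma/\ell)^p$ bad indices, and none if $p=\infty$. Put

$$d_j=\min\{1,\ \eta\cdot\mathrm{dist}(j,\text{bad indices})\}.$$

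For $\ell$ large in terms of $a$ and $\eta$, and for large $k$, at most $2k/a$ indices $j\le ak$ have $d_j<1$.

Replace $x_j$ by $d_jx_j$. By (10), $M$ decreases by at most $C(a^{-2\nu}+a^{-1/2})$. We fix $a$ so that this is at most $\delta/2$, and then fix $\ell$. By Lemma 1(a), $H$ is multiplied by at most $1+\delta$. Now $\|x_j\|_p\le\ell$ for all $j$, and $x_j=0$ for $j>ak$. Let $R$ be the second moment matrix of the new sequence.

*Step 2: damping and truncation.* For $0<r<1$, put $R^{[r]}=\{r^{|j-l|}R_{jl}\}$. Then

$$R^{[r]}=\int_{-\pi}^\pi D_tRD_t^*\,P_r(dt),\qquad D_t=\mathrm{diag}\{e^{\mathrm ijt}\},$$

where $P_r$ is the probability measure given by the Poisson kernel. This measure concentrates at zero as $r\to1$. By Lemma 1(a), we can fix $r$ so that

$$\|Q^{-1}R^{[r]}Q^{-1}\|_{HS}\le(1+\delta)\|Q^{-1}RQ^{-1}\|_{HS}.$$

Put $\bar x_j=x_j\chi(|x_j|\le\ell_1)$ and $\bar R=E\bar x\bar x'$. Since $p>2$ and $\|x_j\|_p\le\ell$, we have $\sup_{j,l}|\bar R_{jl}-R_{jl}|\to0$ as $\ell_1\to\infty$, uniformly in $k$. Also $\sum_{j,l\le ak}r^{2|j-l|}=O(k)$. Hence we can fix $\ell_1$ so that

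$$M(\bar x)\ge1+\delta,\qquad\|\bar R^{[r]}-R^{[r]}\|_{HS}\le\delta k^{1/2}.$$

*Step 3: cutting.* Cut the positive integers after each multiple of $m$. After each of the other integers, make a cut independently with probability $1-r$. On each resulting interval, use the restriction of an independent copy of $\bar x$, multiplied by an independent symmetric sign.

The sequence so obtained satisfies (i) and (ii), and it has the same $M$ and $B$ as $\bar x$. Its second moment matrix is $\bar R^{[r]}$ with the entries joining different blocks set to zero. The sum of squares of these entries is at most

$$2\ell^4\,\frac{ak}m\sum_{n\ge1}nr^{2n},$$

which is at most $\delta^2k$ for a large fixed $m$. This gives (iii). □

**Lemma 4.** *Let $\Gamma=\Gamma_\epsilon\ge0$, $\|\Gamma\|_{HS}=1$, and $\|\Gamma\|\to0$. Then, uniformly in $\theta\in l_2$,*

$$P_\theta\big(T_\Gamma(Z)\le\sqrt2x_\alpha\big)=\Phi\big(x_\alpha-\theta'\Gamma\theta/\sqrt2\big)+o(1).$$

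*Proof.* We have

$$T_\Gamma(Z)=T_\Gamma(\xi)+2\theta'\Gamma\xi+\theta'\Gamma\theta.\tag{15}$$

By the Lyapunov theorem, the first term converges in law to $N(0,2)$. The second term is centered, with variance at most $4\|\Gamma\|\theta'\Gamma\theta$. This proves the assertion along any sequence on which $\theta'\Gamma\theta$ converges in $[0,\infty]$, and hence uniformly. □

*Proof of Theorem 1.* We start with the lower bound. Fix $\delta$, take the sequence of Lemma 3, and multiply it by $(1+\delta)^{-1/4}$. Denote the result by $x$. Both inequalities defining admissibility now hold with a fixed margin. By (i), (ii), and the Chebyshev inequality, $P(S\in V_\epsilon)\to1$.

Let $\Gamma=E\theta\theta'$ and $A=\|\Gamma\|^2_{HS}$. Then $A^*_\epsilon\le A\le A^*_\epsilon+C\delta$. In the estimates leading to (16), the constants may depend on $\delta$. Since $R$ is block diagonal with bounded blocks, $\|\Gamma\|\le Ck^{-1/2}$.

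Let $L$ and $L^\circ$ be the Bayes likelihood ratios for the prior $\theta$ and for the Gaussian prior $N(0,\Gamma)$. We claim that

$$E_0(L-L^\circ)^2\to0.\tag{16}$$

For two priors, the null expectation of the product of their likelihood ratios is $E\exp(\theta_1'\theta_2)$, where $\theta_1$ and $\theta_2$ are independent draws from these priors. We show that each of the three such expectations in (16) equals $e^{A/2}+o(1)$.

First, $E_0(L^\circ)^2=\det(I-\Gamma^2)^{-1/2}=e^{A/2}+o(1)$.

Second, $E_0LL^\circ=E\exp(\theta'\Gamma\theta/2)$. Here $\theta'\Gamma\theta=x'Fx$, where

$$F=bk^{-1/2}Q^{-1}\Gamma Q^{-1},\qquad\|F\|\le C/k,\qquad\|F\|_{HS}^2\le C/k.$$

This variable is bounded, because $|x|^2\le Ck$, and its mean is $A$. The blocks of $x$ are independent, centered, and bounded, so its variance is at most $C\|F\|^2_{HS}\to0$. Hence $E_0LL^\circ=e^{A/2}+o(1)$.

Third, let $(\tilde x,\tilde\theta)$ be an independent copy of $(x,\theta)$, and put $v=bk^{-1/2}Q^{-2}\tilde x$. Then $\theta'\tilde\theta=x'v$ and $|v|\le C$. By (i) and (ii),

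$$\log E\big(e^{x'v}\mid v\big)=\sum_i\log E\big(\cosh x_{(i)}'v_{(i)}\mid v\big)=\frac12\tilde\theta'\Gamma\tilde\theta+O\Big(\sum_jv_j^4\Big).$$

The remainder is bounded. Each $v_j$ is a sum of independent symmetric terms, one for each block, whence

$$\sum_jEv_j^4\le\frac C{k^2}\sum_j\Big(\sum_{l\le Ck}(Q^{-2})_{jl}^2\Big)^2\le\frac C{k^2}\sum_{l\le Ck}\sum_j(Q^{-2})_{jl}^2\le\frac Ck.$$

Thus $E_0L^2=e^{A/2}+o(1)$, and (16) is proved.

In an eigenbasis of $\Gamma$,

$$\log L^\circ=\frac12\sum_i\Big(\frac{\tau_i}{1+\tau_i}Z_i^2-\log(1+\tau_i)\Big).$$

Under the hypothesis, this is asymptotically $N(-A/4,A/2)$. By (16) and the Neyman–Pearson lemma, every family of level $\alpha$ satisfies

$$\beta_\epsilon(\Psi_\epsilon)\ge E_0L^\circ(1-\Psi_\epsilon)-o(1)\ge\Phi\big(x_\alpha-(A/2)^{1/2}\big)-o(1).$$

Letting $\delta\to0$ proves the lower bound.

We turn to the upper bound. Since $\Gamma^*_\epsilon$ is the projection of zero onto a closed convex set, every $\Gamma$ in this set satisfies

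$$\mathrm{Sp}(\Gamma\Gamma^*_\epsilon)\ge A^*_\epsilon,\qquad\|\Gamma-\Gamma^*_\epsilon\|^2_{HS}\le\|\Gamma\|^2_{HS}-A^*_\epsilon.$$

The first inequality gives $\theta'\Gamma^*_\epsilon\theta\ge A^*_\epsilon$ for all $S\in V_\epsilon$. The second one, applied to the operator $\Gamma$ used above, gives $\limsup\|\Gamma^*_\epsilon\|\le C\delta^{1/2}$ with $C$ independent of $\delta$. Hence $\|\Gamma^*_\epsilon\|\to0$. Also $A^*_\epsilon\ge c$ by Lemma 2. It remains to apply Lemma 4 to $\Gamma^*_\epsilon/(A_\epsilon^*)^{1/2}$. □

*Proof of Theorem 2.* The statistic (4) equals $T_\Gamma(Z)$ with $\Gamma=QDQ$ and $D=\mathrm{diag}\{c_j\}$. We normalize it by $\|\Gamma\|_{HS}=1$, so that $\|D\|_{HS}\le C$.

For the test $K_\epsilon$, we have $\Gamma=Q\Lambda_uQ/\|Q\Lambda_uQ\|_{HS}$. By (12) and Lemma 2, $\|\Gamma\|\to0$ and $\theta'\Gamma\theta\ge A_\epsilon^{1/2}-o(1)$ uniformly on $V_\epsilon$. Lemma 4 gives the level and the required upper bound.

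Now let $D$ be arbitrary. Take $f$ from (11) with $\gamma=1$, and consider the nonrandom signal $x_j=f_j^{1/2}$. It belongs to $V_\epsilon$ for large $k$. Since $x$ is bounded, $|\Gamma\theta|\le Ck^{-1/4}$, so the middle term in (15) is negligible. By (12) and the equalities $W_{jj}=1$,

$$\theta'\Gamma\theta=bk^{-1/2}\mathrm{Sp}(D\Lambda_f)=\mathrm{Sp}(\Gamma F)+o(1),\qquad F=bg^{-1}k^{-1/2}Q\Lambda_fQ.$$

Moreover,

$$\|F\|\le Ck^{-1/2},\qquad\|F\|^2_{HS}=(1+\delta)^{2+1/\nu}A_\epsilon+o(1).$$

Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ carries the eigenvalues exceeding $k^{-1/4}$ in modulus. The trace norm of $\Gamma_1$ is at most $k^{1/4}$. Therefore,

$$|\theta'\Gamma\theta|\le\|\Gamma_2\|_{HS}\|F\|_{HS}+o(1).$$

Pass to a subsequence along which $T_{\Gamma_1}(\xi)$ converges in law to some $T_1$, and along which $\|\Gamma_2\|_{HS}\to s$, $\|F\|_{HS}\to F_0$, and $\theta'\Gamma\theta\to\vartheta$. Under the hypothesis, the statistic converges in law to $T_1+\sqrt2s\xi_0$, where $\xi_0$ is standard normal and independent of $T_1$. Under the alternative, this limit is shifted by $\vartheta$, and $|\vartheta|\le sF_0$.

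The limit law has no atoms. Indeed, it is $N(0,2)$ if $\|\Gamma\|\to0$, and otherwise it has a nonzero multiple of a $\chi_1^2$ variable as an independent summand. Hence the distribution functions converge uniformly.

Apply the Neyman–Pearson lemma to a shift of $\xi_0$, treating $T_1$ as a randomization. It shows that the type II error probability is at least $\Phi(x_\alpha-F_0/\sqrt2)-o(1)$. If $s=0$, then $\vartheta=0$ and the same bound is trivial. Letting $\delta\to0$ completes the proof. □

## 4. Proofs of Theorems 3–5

**Lemma 5.** *Suppose that a random sequence $X$ satisfies $EX_jX_l=W_{jl}$ and $\sup_j\|X_j\|_p\le\gamma<\infty$. Then $\overline e\le\gamma^{1/\nu}$.*

*Proof.* Take $f$ from (11) and put $x_j=f_j^{1/2}X_j$. This sequence is admissible for large $k$. By (12),

$$R=\Lambda_f^{1/2}W\Lambda_f^{1/2}\simeq g^{-1}Q^2\Lambda_fQ^2,\qquad H^2(x)\to g^{-1}\int f^2.$$

Now use (8) and (11), and let $\delta\to0$. □

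*Proof of Theorem 3.* If (S) holds, then Lemma 5 with $\gamma=1$ and Lemma 2 give $e_\epsilon\to1$. In view of Theorems 1 and 2, it remains to show that $\underline e=1$ implies (S).

Suppose that $\underline e=1$. Along a sequence $\epsilon\to0$, choose admissible $x$ with $H^2(x)\to J/g$. By (12) and Lemma 2,

$$\frac1k\big\|Q^{-1}RQ^{-1}-g^{-1}Q\Lambda_uQ\big\|^2_{HS}=H^2(x)-\frac2{gk}\mathrm{Sp}(\Lambda_uR)+\frac Jg+o(1)\le o(1).$$

Hence $R\simeq g^{-1}Q^2\Lambda_uQ^2\simeq\Lambda_u^{1/2}W\Lambda_u^{1/2}$. Put $X_j=x_j/u_j^{1/2}$. As $u$ is bounded away from zero on bounded intervals, for every fixed $a$ we have

$$\frac1k\sum_{j,l\le ak}(EX_jX_l-W_{jl})^2\to0.\tag{17}$$

We next show that

$$\frac1k\sum_{\mu k\le j\le2\mu k}E(|X_j|-1)^2\to0.\tag{18}$$

If $p=\infty$, then $|X_j|\le1$ for $j\ge\mu k$. Thus $(|X_j|-1)^2\le1-X_j^2$, and (18) follows from (17).

If $p<\infty$, put $\pi_j=k^{-1}(j/k)^{p\sigma}u_j^{p/2}$. Then $\pi_j\le C/k$, $\sum\pi_j\to1$, and $\sum\pi_jE|X_j|^p\le1$. Using (17) with arbitrarily large $a$, we get $\liminf\sum\pi_jEX_j^2\ge1$. For $p>2$ and all real $z$,

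$$|z|^p-1-\frac p2(z^2-1)\ge c(|z|-1)^2.$$

It follows that $\sum\pi_jE(|X_j|-1)^2\to0$. Since $\pi_j\ge c/k$ in the range of summation in (18), this proves (18).

Fix a multiple $m$ of $N$. The interval $[\mu k,2\mu k]$ contains at least $ck$ blocks $\{im+1,\dots,im+m\}$, and the submatrix of $W$ on each of them is $W^{(m)}$. By (17) and (18), we can choose a block, depending on $k$, on which all the quantities $EX_jX_l-W_{jl}$ and $E(|X_j|-1)^2$ tend to zero.

On this block, the second moment matrix of the signs of $X_j$ converges to $W^{(m)}$; here we set $\operatorname{sign}0=1$. The cut polytope is closed, so it contains $W^{(m)}$. As $m$ can be arbitrarily large, (S) holds. □

The lower bounds in Theorems 4 and 5 come from one lemma. For $v\in\mathbb R^m$, put

$$\langle v\rangle_p=\Big(\frac1m\sum_{j=1}^m|v_j|^p\Big)^{1/p},\qquad\langle v\rangle_\infty=\max_j|v_j|.$$

**Lemma 6.** *Let $\mathcal L\subset\mathbb R^m$ be a subspace on which $\langle v\rangle_p\ge\gamma\langle v\rangle_2$, where $\gamma>0$. Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$, and let $0<e_0<\gamma^{1/\nu}$. There is $\eta>0$, depending only on $p,\nu,m,\gamma,e_0$, with the following property. If (A1)–(A3) and (3) hold, $N$ divides $m$, and $\mathrm{Sp}(\Pi W^{(m)})\le\eta$, then $\underline e>e_0$.*

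*Proof.* Fix $a$ with $e_0<a<\gamma^{1/\nu}$. For every $v\in\mathbb R^m$,

$$\langle v\rangle_2\le\gamma^{-1}\big(\langle v\rangle_p+m^{1/2}\langle\Pi v\rangle_2\big)+\langle\Pi v\rangle_2.$$

Hence, with a constant $C_1$ depending only on $m,\gamma,a,\nu$,

$$\langle v\rangle_2^2\le a^{-2\nu}\langle v\rangle_p^2+C_1\langle\Pi v\rangle_2^2.\tag{19}$$

Put $f(t)=\kappa(at)$. Then

$$\|(1-f)t^{-2\sigma}\|_{L_{p^*}}=a^{2\nu}d,\qquad\int f^2=\frac J{a\lambda^2}.$$

Let $x$ be admissible, and let $\mathcal I$ be the union of the blocks $\{im+1,\dots,im+m\}$ contained in $[k/\ell,\ell k]$. Given $\delta>0$, inequality (9) allows us to choose $\ell=\ell(p,\nu,a,\delta)$ so that

$$\frac1k\sum_{j\notin\mathcal I}(1-f_j)Ex_j^2\le\delta+o(1).$$

Let $a_i$ be the maximum of $1-f_j$, and $t_i$ the minimum of $j/k$, on the $i$th block. Summing over the blocks in $\mathcal I$ and using the Hölder inequality, we get

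$$\frac mk\sum_ia_iE\langle x_{(i)}\rangle_p^2\le B^2(x)\Big(\frac mk\sum_i(a_it_i^{-2\sigma})^{p^*}\Big)^{1/p^*}\le a^{2\nu}d+o(1).$$

Let $\widetilde\Pi$ act as $\Pi$ on each of these blocks and as zero elsewhere. The last two estimates and (19) yield

$$\frac1k\sum_j(1-f_j)Ex_j^2\le d+\delta+\frac{C_1}k\mathrm{Sp}(\widetilde\Pi R)+o(1).$$

By (13) and the inequality $M(x)\ge1$, this implies

$$\frac J\lambda-\delta-o(1)\le\frac1k\mathrm{Sp}(\Lambda_fR)+\frac{C_1}k\mathrm{Sp}(\widetilde\Pi R).\tag{20}$$

All the $o(1)$ terms are uniform in $x$. By (A3),

$$\|Q\widetilde\Pi Q\|_{HS}^2\le\mathrm{Sp}(\widetilde\Pi Q^4)\le\ell k(g\eta+o(1)).$$

Apply (14) to both traces in (20), use (12), and take the infimum over $x$. We obtain

$$\frac J\lambda-\delta\le\underline e^{\,1/2}\Big(\frac J{\lambda a^{1/2}}+C_1(J\ell\eta)^{1/2}\Big).$$

Since $a>e_0$, it suffices to choose first $\delta$ and then $\eta$ small enough. Neither choice depends on $q$ or on the system. □

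*Proof of Theorem 4.* (a) Let $\tau$ have the density $q^4/g$ on $(0,1)$, and let $\omega_0$ be independent of $\tau$ and uniform on the unit circle. The variables

$$\zeta_j=\sqrt2\,\omega_0e^{2\pi\mathrm ij\tau}\tag{21}$$

satisfy (6), and $\|X_j\|_p=c_p$ for all $j$. Apply Lemma 5.

(b) For the weight (7), the first expectation in (6) equals $2r^{|j-l|}e^{2\pi\mathrm i(j-l)t_0}$. Let $\omega_j$ be the stationary Markov chain on $G$ which, at each step, keeps its value with probability $r$ and otherwise is drawn afresh from the uniform distribution. Since $\mathrm i\in G$, we have $E\omega=E\omega^2=0$. Hence $E\omega_j\overline{\omega_l}=r^{|j-l|}$ and $E\omega_j\omega_l=0$.

For $|z|=1$, the variables $\zeta_j=\sqrt2z\omega_je^{2\pi\mathrm ijt_0}$ therefore satisfy (6). Their real and imaginary parts are distributed as $\sqrt2\,\mathrm{Re}(z\omega)$. With the best $z$, Lemma 5 gives $\overline e\le c_p(t_0)^{1/\nu}$.

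For the converse, take an even $m$. Let $\mathcal L$ consist of the vectors $v(z)=(v_1,\dots,v_m)$, $z\in\mathbb C$, defined by

$$v_{2j}+\mathrm iv_{2j+1}=ze^{2\pi\mathrm ijt_0},\qquad j\ge0.$$

The powers of $e^{2\pi\mathrm it_0}$ are dense and equidistributed in the closed group they generate. Also $\mathrm{Im}\,z=\mathrm{Re}(-\mathrm iz)$, and signs do not affect the norms. Hence, for $|z|=1$,

$$\langle v(z)\rangle_p\to\|\mathrm{Re}(z\omega)\|_p,\qquad\langle v(z)\rangle_2\to2^{-1/2}\quad\text{as }m\to\infty.$$

The convergence is uniform, because these functions of $z$ are 1-Lipschitz. Thus, for any positive $\gamma<c_p(t_0)$, we can fix $m$ so that $\langle v\rangle_p\ge\gamma\langle v\rangle_2$ on $\mathcal L$.

As $r\to1$, the matrix $W^{(m)}$ tends to the second moment matrix of $v(\sqrt2\omega)\in\mathcal L$. Therefore $\mathrm{Sp}(\Pi W^{(m)})\to0$, and Lemma 6 completes the proof of (b).

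(c) Let $q^4\ge g/2$. Construct a sequence $\widetilde X$ by (21) from the density $2q^4/g-1$. Its second moment matrix is $2W-I$, and $|\widetilde X_j|\le\sqrt2$. Given $\widetilde X$, let $X_j$ be independent signs with means $\widetilde X_j/\sqrt2$. Then $EX_jX_l=W_{jl}$ for all $j,l$, so (S) holds.

On the other hand, any signs satisfy $(X_2-X_4+X_6)^2\ge1$. By (6), condition (S) thus requires

$$\int_0^1q^4(t)(1-2\cos2\pi t+\cos4\pi t)\,dt\ge0.$$

For $q(t)=2+\cos2\pi t$, this integral equals $2(277/16-19)=-27/8$. □

*Proof of Theorem 5.* For $p<\infty$, the upper bound follows from Lemma 5 applied to the centered Gaussian sequence with covariance matrix $W$. For $p=\infty$, there is nothing to prove.

To construct the examples, let $W_0$ be any positive definite $N\times N$ matrix with unit diagonal. Write $W_0=O'\,\mathrm{diag}\{d_s\}\,O$ with $O$ orthogonal. Let $\{\psi_n\}_{n\ge0}$ be the orthonormal cosine basis of $L_2(0,1)$. On the interval $(s-1)/N<t\le s/N$, $1\le s\le N$, set

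$$q(t)=d_s^{1/4},\qquad\phi_{nN+j}(t)=N^{1/2}O_{sj}\,\psi_n(Nt-s+1),\quad1\le j\le N,\ n\ge0.$$

For each $n$, these $N$ functions are an orthogonal transform of the normalized copies of $\psi_n$ on the $N$ intervals. The system is therefore orthonormal and complete, and $|\phi_j|\le(2N)^{1/2}$.

The matrix $Q$ is block diagonal with blocks $W_0^{1/4}$. Hence $\|q^2\phi_j\|=1$ for all $j$, and (A1)–(A3) hold with $g=1$ and $W^{(N)}=W_0$.

It remains to choose $W_0$. We may assume that $e_0>0$. Fix $\gamma$ with $e_0^\nu<\gamma<\gamma_p$. If $\omega^{(n)}$ is the first coordinate of a uniform point on the unit sphere of $\mathbb R^n$, then

$$\|\omega^{(n)}\|_p/\|\omega^{(n)}\|_2\to\gamma_p\quad\text{as }n\to\infty.$$

For $p=\infty$, the ratio equals $n^{1/2}$. Fix $n\ge2$ for which the ratio exceeds $\gamma$, and take an equidistributed sequence $z_1,z_2,\dots$ on this sphere. Put

$$\mathcal L=\{(a'z_1,\dots,a'z_N):\ a\in\mathbb R^n\}.$$

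As $N\to\infty$, the norms $\langle\cdot\rangle_p$ and $\langle\cdot\rangle_2$ of these vectors converge to $\|\omega^{(n)}\|_p$ and $\|\omega^{(n)}\|_2$ for each $a$ with $|a|=1$. The convergence is uniform, again by the Lipschitz property. Fix $N$ so that $\langle v\rangle_p\ge\gamma\langle v\rangle_2$ on $\mathcal L$, and set

$$W_0=(1-\delta)\{z_j'z_l\}_{j,l\le N}+\delta I,\qquad0<\delta<1.$$

This matrix is positive definite and has unit diagonal. The range of the Gram matrix $\{z_j'z_l\}$ is $\mathcal L$, so $\mathrm{Sp}(\Pi W_0)\le N\delta$. For small $\delta$, Lemma 6 with $m=N$ gives $\underline e>e_0$. □

## REFERENCES

1. N. Alon, K. Makarychev, Yu. Makarychev, and A. Naor, "Quadratic forms on graphs," *Invent. Math.*, **163**, 499–522 (2006).
2. Y. Cao, V. Guigues, A. Juditsky, A. Nemirovski, and Y. Xie, "Change detection via affine and quadratic detectors," arXiv:1608.00524.
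3. J. Chhor, R. Mukherjee, and S. Sen, "Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates," arXiv:2211.08580.
4. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer-Verlag, Berlin (1997).
5. M. S. Ermakov, "Minimax detection of a signal in Gaussian white noise," *Theory Probab. Appl.*, **35**, 667–679 (1990).
6. M. S. Ermakov, "Minimax detection of a signal in the heteroscedastic Gaussian white noise," *Zap. Nauchn. Semin. POMI*, **320**, 54–68 (2004); English translation: *J. Math. Sci.*, **137**, No. 1 (2006).
7. Yu. I. Ingster, "Asymptotically minimax hypothesis testing for nonparametric alternatives. I–III," *Math. Methods Statist.*, **2**, 85–114, 171–189, 249–268 (1993).
8. Yu. I. Ingster, T. Sapatinas, and I. A. Suslina, "Minimax signal detection in ill-posed inverse problems," *Ann. Statist.*, **40**, 1524–1549 (2012).
9. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer-Verlag, New York (2003).
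10. F. M. Izrailev, A. A. Krokhin, N. M. Makarov, and O. V. Usatenko, "Generation of correlated binary sequences from white noise," *Phys. Rev. E*, **76**, 027701 (2007).
11. G. Kindler, A. Naor, and G. Schechtman, "The UGC hardness threshold of the $L_p$ Grothendieck problem," *Math. Oper. Res.*, **35**, 267–283 (2010).
12. S. Kotekal and C. Gao, "Minimax rates for sparse signal detection under correlation," arXiv:2110.12966.
13. B. Laurent, J.-M. Loubes, and C. Marteau, "Non asymptotic minimax rates of testing in signal detection with heterogeneous variances," *Electron. J. Stat.*, **6**, 91–122 (2012).
14. Y. Li and M. Neykov, "Robust signal detection with quadratically convex orthosymmetric constraints," arXiv:2308.13036.
15. C. Marteau and T. Sapatinas, "Minimax signal detection under weak noise assumptions," arXiv:1611.09008.
16. B. McMillan, "History of a problem," *J. Soc. Indust. Appl. Math.*, **3**, 119–128 (1955).
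17. I. Pitowsky, "Correlation polytopes: their geometry and complexity," *Math. Programming*, **50**, 395–414 (1991).
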